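# Nesterov's method with a fixed prox-center: Sharp convergence exponents for the LASSO and for problems with quadratic growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu, Lim, and Wu obtained local linear convergence for the LASSO by periodically updating the prox-center in Nesterov's three-sequence method. This article determines what happens when the prox-center is never updated. We first prove that the objective values still converge linearly on every real LASSO problem, with no restricted isometry, sparsity, uniqueness, or non-degeneracy assumption. This convergence is not uniform, and it can fail over the complex numbers: we give a complex LASSO problem on which the error after $N$ steps has exact order $N^{-6}$.

We then find the worst-case rates over all constrained problems with a unique solution and quadratic growth with condition number $\kappa$. For large fixed $\kappa$, the error of the best iterate is $N^{-4+o(1)}$, and the error of the last iterate is $N^{-3-\Theta(1/\sqrt\kappa)}$. Both statements include upper and lower bounds.

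## 1 Introduction

Consider the problem
$$\min\ f(x)\quad\text{s.t.}\quad x\in Q. \tag{1}$$
Here $Q\subseteq\mathbb R^n$ is closed and convex, $f:\mathbb R^n\to\mathbb R$ is convex with $L$-Lipschitz gradient, and the solution set $X^*$ is nonempty. The optimal value is $f^*$. The guiding example is the LASSO problem
$$\min\ \tfrac12\|Ax-b\|^2\quad\text{s.t.}\quad\|x\|_1\le\tau. \tag{2}$$

The solvers NESTA [3] and ParNes [9] are built on a method of Nesterov [17]. At each step, it subtracts a weighted sum of all past gradients from a point $c$, the *prox-center*, and projects the result onto $Q$. Its iterates $y_k$ satisfy $f(y_N)-f^*=O(LR^2/N^2)$, where $R=\operatorname{dist}(c,X^*)$.

Gu, Lim, and Wu [9] move the prox-center every $K$ steps. They prove local linear convergence on (2) when $A$ has the restricted isometry property (RIP) and the solution is sparse and non-degenerate, and they attribute this partly to the updates. It is now known [6, 16] that restarts give linear convergence under the *quadratic growth* condition
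$$f(x)-f^*\ge\frac{L}{2\kappa}\operatorname{dist}(x,X^*)^2\quad\text{for all }x\in Q, \tag{3}$$
where $\kappa\ge1$.

We ask whether the updates are needed, and how fast the method is without them. One might expect that they are not needed, since FISTA converges linearly on strongly convex problems without restarts [1, 13], and the two methods coincide when $Q=\mathbb R^n$. With constraints and a fixed prox-center, we know of no earlier bound with an exponent larger than $2$, and of no example that rules out linear convergence under strong convexity.

The answer depends on $Q$. Theorem 1 shows that the method converges linearly on every real LASSO problem, from every feasible prox-center. Theorem 5 shows that it can converge only polynomially on a complex LASSO problem, even with the RIP and a sparse, non-degenerate solution.

Our main result concerns the worst case. Let $\mathcal P_\kappa$ be the class of problems (1), in all dimensions, that have a unique solution and satisfy (3). Taking suprema over $\mathcal P_\kappa$ and over $c\in Q\setminus X^*$, define
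$$\mathrm{Best}_\kappa(N)=\sup\ \min_{k\le N}\frac{f(y_k)-f^*}{LR^2},\qquad \mathrm{Last}_\kappa(N)=\sup\frac{f(y_N)-f^*}{LR^2}.$$
Theorems 2 and 4 show that, for each $\kappa\ge10$,
$$\mathrm{Best}_\kappa(N)=N^{-4+o(1)}.$$
Theorems 3 and 6 give absolute constants $\beta_1,\beta_2>0$ such that, for each sufficiently large $\kappa$ and all large $N$,
$$C_\kappa^{-1}N^{-3-\beta_2/\sqrt\kappa}\le\mathrm{Last}_\kappa(N)\le C_\kappa N^{-3-\beta_1/\sqrt\kappa}.$$
The first lower bound comes from LASSO problems that satisfy the hypotheses of [9]. The second comes from strongly convex quadratics on polytopes.

### 1.1 Notation and terminology

The norm $\|\cdot\|$ is Euclidean, $\Pi$ is the projection onto $Q$, and $d(x)=\operatorname{dist}(x,X^*)$. Entries of a vector are written $x[i]$. Vector inequalities and the positive part $x_+$ are entrywise. The letter $C$ denotes an absolute constant, and $C_\kappa$ a constant depending only on $\kappa$. Both may change from line to line. We write $\asymp$ for equality up to factors bounded above and below independently of the iteration index.

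A matrix has the RIP of order $s$ with constant $\delta_s$ if $\big|\|Ax\|^2-\|x\|^2\big|\le\delta_s\|x\|^2$ for all $x$ with at most $s$ nonzero entries. A LASSO solution $x^*$ is *non-degenerate* if the entries of $\nabla f(x^*)$ off the support of $x^*$ are strictly smaller in modulus than those on it.

Let $D(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. When $L=1$, we have [18, Theorem 2.1.5]
$$\tfrac12\|\nabla f(y)-\nabla f(x)\|^2\le D(y,x)\le\tfrac12\|y-x\|^2, \tag{4}$$
and $\frac12\|\cdot\|^2-f$ is also convex with $1$-Lipschitz gradient.

### 1.2 Organization of the paper

Section 2 states the method and bounds its energy dissipation. Section 3 treats the real LASSO. Section 4 proves the upper bounds on $\mathcal P_\kappa$, and Section 5 proves the lower bounds. Section 6 discusses related methods.

## 2 Nesterov's algorithm with a fixed prox-center

### 2.1 The iteration

Put $a_k=(k+1)/2$, $t_k=a_0+\dots+a_k=(k+1)(k+2)/4$, and $\theta_k=a_k/t_k=2/(k+2)$. Starting from $x_0=c\in Q$, and with $g_k=\nabla f(x_k)$, the method is
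$$
\begin{aligned}
y_k&=\Pi(x_k-g_k/L),\\
z_k&=\Pi(w_k),\qquad w_k=c-\frac1L\sum_{i=0}^ka_ig_i,\\
x_{k+1}&=\theta_{k+1}z_k+(1-\theta_{k+1})y_k.
\end{aligned}\tag{5}
$$
This is Algorithm 1 of [9]. We set $w_{-1}=z_{-1}=y_{-1}=c$ and $t_{-1}=0$. In Sections 2–4, we scale $f$ so that $L=1$. Define
$$G_k=x_k-y_k,\qquad \nu_k=G_k-g_k,\qquad \sigma_k=\tfrac12\|G_k\|^2-D(y_k,x_k)\ge0.$$
The vector $\nu_k$ is normal to $Q$ at $y_k$, that is, $\langle\nu_k,y_k-x\rangle\ge0$ for all $x\in Q$.

### 2.2 Energy and dissipation

For $\bar x\in X^*$, let
$$h(w)=\max_{z\in Q}\Big\{\langle w-\bar x,z-\bar x\rangle-\tfrac12\|z-\bar x\|^2\Big\},\qquad E_k=t_k\big(f(y_k)-f^*\big)+h(w_k).$$
The maximum is attained at $\Pi(w)$, so
$$h(w_k)=\tfrac12\|z_k-\bar x\|^2+\langle w_k-z_k,z_k-\bar x\rangle. \tag{6}$$
Both terms are nonnegative, and $E_{-1}=\frac12\|c-\bar x\|^2$. The second term is responsible for slow convergence, because it can be far larger than the first.

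The next lemma is Nesterov's estimate with three of its slack terms retained.

**Lemma 1.** *For $k\ge0$,*
$$E_{k-1}-E_k\ge t_{k-1}D(y_{k-1},x_k)+t_k\sigma_k+a_k\langle\nu_k,y_k-z_k\rangle,$$
*and each term on the right is nonnegative.*

*Proof.* Translate so that $\bar x=0$. Strong concavity in the definition of $h(w_{k-1})$ gives
$$h(w_k)\le h(w_{k-1})-\tfrac12\|z_k-z_{k-1}\|^2-a_k\langle g_k,z_k\rangle.$$
Let $\ell(y)=f(x_k)+\langle g_k,y-x_k\rangle$ and $m(y)=\ell(y)+\frac12\|y-x_k\|^2$. Then $m(y_k)=f(y_k)+\sigma_k$ and $\nabla m(y_k)=-\nu_k$. For $\tilde y=\theta_kz_k+(1-\theta_k)y_{k-1}$, convexity and normality give
$$m(\tilde y)\ge f(y_k)+\sigma_k+\theta_k\langle\nu_k,y_k-z_k\rangle.$$
Since $\tilde y-x_k=\theta_k(z_k-z_{k-1})$ and $t_k\theta_k^2\le1$,
$$t_km(\tilde y)\le a_k\ell(z_k)+t_{k-1}\ell(y_{k-1})+\tfrac12\|z_k-z_{k-1}\|^2.$$
Combine the three displays, using $\ell(z_k)\le f^*+\langle g_k,z_k\rangle$ and $\ell(y_{k-1})=f(y_{k-1})-D(y_{k-1},x_k)$. ∎

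Because $x_k\in Q$, we have $\langle\nu_k,G_k\rangle\le0$, and hence $\|G_k\|^2\le\langle g_k,G_k\rangle$. Set
$$\gamma_k=(k+2)\langle g_k,G_k\rangle^{1/2}\ \ge\ (k+2)\|G_k\|.$$

**Lemma 2.** *For $k\ge1$, we have $\gamma_k^2\le72(E_{k-2}-E_k)$.*

*Proof.* Let $k\ge0$. Applying (4) to $f$ and to $\frac12\|\cdot\|^2-f$ gives
$$\|g_{k+1}-\nabla f(y_k)\|^2\le2D(y_k,x_{k+1}),\qquad\|\nabla f(y_k)+\nu_k\|^2\le2\sigma_k.$$
By normality, $-\langle\nu_k,G_{k+1}\rangle\le\langle\nu_k,y_k-x_{k+1}\rangle=\theta_{k+1}\langle\nu_k,y_k-z_k\rangle$. Therefore
$$\langle g_{k+1},G_{k+1}\rangle\le\tfrac12\|g_{k+1}+\nu_k\|^2+\tfrac12\|G_{k+1}\|^2+\theta_{k+1}\langle\nu_k,y_k-z_k\rangle.$$
The middle term is at most half of the left side, so
$$\langle g_{k+1},G_{k+1}\rangle\le4D(y_k,x_{k+1})+4\sigma_k+2\theta_{k+1}\langle\nu_k,y_k-z_k\rangle.$$
By Lemma 1, $t_k$ times the right side is at most $4(E_{k-1}-E_{k+1})$. Finally, $(k+3)^2\le18t_k$. ∎

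### 2.3 Consequences of quadratic growth

Put $\rho_k=(k+2)d(x_k)$ and $U_k=\sum_{i\ge k}\rho_i^2$.

**Lemma 3.** *Suppose (3) holds. Then*

1. *$f(y_k)-f^*\le\frac12d(x_k)^2$ and $d(y_k)\le d(x_k)$; in particular, $t_k(f(y_k)-f^*)\le\rho_k^2/8$;*
2. *$\rho_k\le4\kappa\gamma_k$;*
3. *$U_{k+2}\le C\kappa^2E_k$ for every $k\ge-1$ and every choice of $\bar x\in X^*$.*

*Proof.* The function $m$ in the proof of Lemma 1 is $1$-strongly convex, and $y_k$ minimizes it on $Q$. Comparing $y_k$ with the solution nearest to $x_k$ gives
$$f(y_k)-f^*\le\tfrac12d(x_k)^2-\tfrac12d(y_k)^2.$$
This proves part 1. With (3), it also gives $(1+1/\kappa)d(y_k)^2\le d(x_k)^2$. Hence $\|G_k\|\ge d(x_k)-d(y_k)\ge d(x_k)/(4\kappa)$, which proves part 2. Part 3 follows by summing Lemma 2. ∎

## 3 Linear convergence for the real LASSO

We use Hoffman's bound [11] in the following form. If a polyhedron $F$ meets an affine subspace $V$, there is a constant $\Lambda$ such that $\operatorname{dist}(z,F\cap V)\le\Lambda\operatorname{dist}(z,V)$ for all $z\in F$.

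**Theorem 1.** *Let $f(x)=\frac12\|Ax-b\|^2$, with $A$ and $b$ arbitrary, and let $Q$ be a polytope. There is a $q\in(0,1)$ such that, for every $c\in Q$, the iterates (5) satisfy $f(y_k)-f^*=O(q^k)$ and $d(y_k)^2=O(q^k)$.*

*Proof.* Fix $x^*\in X^*$ and let $V=\{x:Ax=Ax^*\}$. On $Q$ we have $f(x)-f^*\ge\frac12\|A(x-x^*)\|^2$. Thus $X^*=Q\cap V$, and Hoffman's bound gives (3) for some $\kappa$.

The point $z_k=\frac{k+3}2x_{k+1}-\frac{k+1}2y_k$ is an affine combination of $x_{k+1}$ and $y_k$. By Lemma 3,
$$\operatorname{dist}(z_k,V)\le\tfrac12(\rho_k+\rho_{k+1})\longrightarrow0.$$
Let $F_k$ be the smallest face of $Q$ containing $z_k$. There are finitely many faces, and each face that misses $V$ has positive distance from it. So $F_k$ meets $V$ for all large $k$.

For such a $k$, choose $\bar x$ to be the point of $F_k\cap V$ nearest to $z_k$. Since $z_k$ is in the relative interior of $F_k$, the normal vector $w_k-z_k$ is orthogonal to $z_k-\bar x$. The second term of (6) therefore vanishes. If $\Lambda$ is the largest Hoffman constant among the faces that meet $V$, then
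$$E_k\le\tfrac18\rho_k^2+\tfrac18\Lambda^2(\rho_k+\rho_{k+1})^2.$$
Lemma 3(3) now gives $U_{k+2}\le K(U_k-U_{k+2})$, with $K$ independent of $k$ and $c$. Hence $U_{k+2}\le\frac K{K+1}U_k$ for all large $k$, and Lemma 3(1) finishes the proof. ∎

## 4 Convergence rates under quadratic growth

In this section the problem belongs to $\mathcal P_\kappa$, and its solution is translated to $0$. Write $g^*=\nabla f(0)$, so that $\langle g^*,x\rangle\ge0$ on $Q$. Let $s_k=\frac{k+2}2x_k$. Then $\|s_k\|=\rho_k/2$, and the last line of (5) becomes
$$z_k=s_{k+1}-s_k+\tfrac12x_k+a_kG_k. \tag{7}$$

### 4.1 The best iterate

Identity (7) shows that $w_k$ moves like gradient descent on $h$, up to a telescoping term, a small term, and a vector normal to $Q$. This leads to the following estimate.

**Lemma 4.** *If $M\ge1$ and $N\ge2M$, then*
$$E_N\le\frac1N\Big(\sum_{i=0}^M\rho_i\Big)^2+\frac{U_M}{M+1}.$$

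*Proof.* By (7), $w_k-w_{k-1}=-z_k+s_{k+1}-s_k+\frac12x_k+a_k\nu_k$. Put
$$Z_k=\sum_{i=M}^kz_i,\qquad v=c-\sum_{i<M}a_i(g_i-g^*)-s_M.$$
Since $\|g_i-g^*\|\le\|x_i\|$, we have $\|v\|\le\sum_{i\le M}\rho_i$. For $k\ge M$,
$$w_k=v-Z_k-t_{M-1}g^*+s_{k+1}+\tfrac12\sum_{i=M}^kx_i+\sum_{i=M}^ka_i\nu_i.$$
Insert this into $h(w_k)=\langle w_k,z_k\rangle-\frac12\|z_k\|^2$. The term containing $g^*$ is nonpositive. By Cauchy–Schwarz,
$$\langle s_{k+1},z_k\rangle-\tfrac14\|z_k\|^2\le\tfrac14\rho_{k+1}^2,\qquad \Big\langle\tfrac12\sum_{i=M}^kx_i,z_k\Big\rangle-\tfrac14\|z_k\|^2\le\frac{U_M}{4(M+1)}.$$
The map $x\mapsto x-\nabla f(x)$ is nonexpansive, so
$$\langle\nu_i,z_k\rangle\le\langle\nu_i+g^*,y_i\rangle=\langle x_i-g_i+g^*,y_i\rangle-\|y_i\|^2\le\tfrac14\|x_i\|^2.$$
Together with Lemma 3(1), these bounds give
$$E_k\le\langle v-Z_k,z_k\rangle+\tfrac18\rho_k^2+\tfrac14\rho_{k+1}^2+\frac{3U_M}{8(M+1)}.$$
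The first term is at most $\frac12\|v-Z_{k-1}\|^2-\frac12\|v-Z_k\|^2$. Sum over $M\le k\le N$, and use $E_k\ge E_N$ and $N-M+1\ge\max\{N/2,M+1\}$. ∎

**Lemma 5.** *Let $N\ge4$ and $J=\lceil\log_2\log_2N\rceil$. Then $E_N\le\Gamma_NR^2/N$, where*
$$\Gamma_N=(C\kappa^2)^J\,2^{J^2}=N^{o(1)}\quad\text{for fixed }\kappa.$$

*Proof.* Let $B(M)=\max_{-1\le k\le M}(k+3)E_k$. Lemma 3(3) and $\rho_0^2=8E_{-1}$ give $(k+1)U_k\le C\kappa^2B(M)$ for $0\le k\le M$.

Take $M=2^r$ with $r\ge1$. Cauchy–Schwarz on the blocks $2^j-1\le i\le2^{j+1}-2$, for $0\le j\le r$, gives
$$\Big(\sum_{i\le M}\rho_i\Big)^2\le C\kappa^2(r+1)^2B(M).$$
Apply Lemma 4 to the indices between $2M$ and $M^2$, and monotonicity of $E_k$ to those between $M$ and $2M$. The result is
$$B(M^2)\le C\kappa^2r^2B(M).$$
Iterate this for $r=1,2,4,\dots,2^{J-1}$, starting from $B(2)\le\frac52R^2$. ∎

**Theorem 2.** *For every problem in $\mathcal P_\kappa$ and every $N\ge6$,*
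$$\frac1N\sum_{k=N}^{2N-1}\big(f(y_k)-f^*\big)\le C\kappa^2\,\Gamma_N\frac{LR^2}{N^4}.$$
*In particular, $\mathrm{Best}_\kappa(N)\le N^{-4+o(1)}$.*

*Proof.* By Lemma 3, the left side is at most $U_N/(2N^3)\le C\kappa^2E_{N-2}/N^3$. Apply Lemma 5. ∎

### 4.2 The last iterate

Theorem 2 bounds a single iterate by $N^{-3+o(1)}$. To improve this, we show that the remaining energy cannot all be dissipated in a few steps.

**Lemma 6.** *For every $k\ge0$,*
$$(k+2)\|g_k-g^*\|\le3\sqrt\kappa\,\gamma_k,\qquad (k+2)^2|\langle g^*,G_k\rangle|\le4\sqrt\kappa\,\gamma_k^2,\qquad (k+2)^2\langle g^*,x_k\rangle\le9\kappa^2\gamma_k^2.$$

*Proof.* We have $\langle g_k-g^*,y_k\rangle=\langle G_k-\nu_k-g^*,y_k\rangle\le\langle G_k,y_k\rangle$. Hence, by (4),
$$\|g_k-g^*\|^2\le\langle g_k-g^*,x_k\rangle\le\langle G_k,g_k-g^*+y_k\rangle\le2\|G_k\|\|x_k\|.$$
Lemma 3(2) gives the first inequality. The second follows by writing $g^*=g_k-(g_k-g^*)$. The third follows from Lemma 3 and
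$$\langle g^*,x_k\rangle\le f(x_k)-f^*\le f(y_k)-f^*+\langle g_k,G_k\rangle.\qquad∎$$

**Theorem 3.** *There is an absolute constant $\beta_1>0$ such that $\mathrm{Last}_\kappa(N)\le C_\kappa N^{-3-\beta_1/\sqrt\kappa}$ for all $\kappa\ge1$ and $N\ge1$.*

*Proof.* Lemma 1 covers bounded $N$, so assume $N\ge\max\{12,\kappa^2\}$. Let $M=\lceil N/2\rceil$ and $0<\delta\le1$. For $M\le k\le N$, define
$$r_k=N-k+\kappa^2,\qquad \bar\gamma_k=\frac1{r_k}\sum_{i=k+1}^N\gamma_i,\qquad \Omega_k=\gamma_k^2+\gamma_k\bar\gamma_k.$$
We bound each of the two sums
$$X=\sum_{k=M}^Nr_k^{-\delta}\gamma_k^2,\qquad Y=\sum_{k=M}^{N-1}r_k^{-1-\delta}(E_k-E_N)$$
in terms of the other.

Insert Lemma 2 into $X$ and sum by parts. Since $r_{k+2}^{-\delta}-r_k^{-\delta}\le C\delta r_k^{-1-\delta}$ and $r_{M+1}\ge N/4$,
$$X\le CN^{-\delta}E_{M-2}+C\delta Y. \tag{8}$$

To bound $Y$, put
$$W_k=w_k-w_N=(t_N-t_k)g^*+\sum_{i=k+1}^Na_i(g_i-g^*),\qquad \Phi_k=\langle s_k,W_k\rangle.$$
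Here $0\le t_N-t_k\le(k+2)r_k$, and the sum has norm at most $\frac32\sqrt\kappa\,r_k\bar\gamma_k$. Lemmas 3 and 6 give
$$|\Phi_k|\le C\kappa^2r_k\Omega_k,\qquad a_k|\langle G_k,W_k\rangle|\le C\sqrt\kappa\,r_k\Omega_k,\qquad a_k\langle s_k,g_k\rangle\le C\kappa^2\Omega_k. \tag{9}$$
The definition of $h$ implies $h(w_k)-h(w_N)\le\langle z_k,W_k\rangle$. For $k<N$, identity (7) gives
$$\langle z_k,W_k\rangle=\Phi_{k+1}-\Phi_k+a_{k+1}\langle s_{k+1},g_{k+1}\rangle+\frac{\Phi_k}{k+2}+a_k\langle G_k,W_k\rangle.$$
Using (9), Lemma 3, and $\kappa^2\le r_k\le4(k+2)$, we obtain
$$E_k-E_N\le\Phi_{k+1}-\Phi_k+C\sqrt\kappa\,r_k(\Omega_k+\Omega_{k+1}). \tag{10}$$

Hardy's inequality [10] states that $\sum_j\big(\frac1j\sum_{i\le j}\alpha_i\big)^2\le4\sum_j\alpha_j^2$. Since $r_i\le r_k$ for $i>k$, it gives $\sum_kr_k^{-\delta}\bar\gamma_k^2\le4X$. Consequently $\sum_kr_k^{-\delta}\Omega_k\le3X$.

Multiply (10) by $r_k^{-1-\delta}$ and sum. Because $\Phi_N=0$, the terms containing $\Phi$ contribute at most
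$$r_M^{-1-\delta}|\Phi_M|+2\sum_{k>M}r_k^{-2-\delta}|\Phi_k|\le C\kappa^2N^{-\delta}\Omega_M+CX.$$
Lemma 2 gives $\Omega_M\le CE_{M-2}$. Thus
$$Y\le C\kappa^2N^{-\delta}E_{M-2}+C\sqrt\kappa\,X. \tag{11}$$

Choose $\delta=2\beta_1/\sqrt\kappa$, with $\beta_1$ small enough that the multiple of $X$ is absorbed when (11) is inserted into (8). Then $X\le C\kappa^2N^{-\delta}E_{M-2}$. Also $\gamma_N^2\le\kappa^{2\delta}X\le CX$. By Lemmas 3 and 5,
$$f(y_N)-f^*\le8\kappa^2\gamma_N^2/N^2\le C\kappa^4\,\Gamma_NR^2N^{-3-\delta}.$$
Since $\Gamma_N\le C_\kappa N^{\delta/2}$, the theorem follows. ∎

## 5 Optimality of the exponents

In Sections 5.1 and 5.2, let $A=[\,I\ \ \Psi\,]$, where $\Psi$ is an orthogonal Hadamard matrix of order $m\ge16$, with entries $\pm m^{-1/2}$. Then $L=\|A\|^2=2$. By Gershgorin's theorem, $\delta_4\le3/\sqrt m$, so the RIP constant can be made arbitrarily small.

### 5.1 A LASSO problem with high dynamic range

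**Theorem 4.** *For every $N\ge1$, there are a real LASSO problem in $\mathcal P_{10}$, with matrix $A$ and a $2$-sparse non-degenerate solution, and a feasible prox-center such that*
$$\min_{k\le N}f(y_k)-f^*\ge10^{-6}\,LR^2/N^4.$$

*Proof.* For $\epsilon\in(0,1)$, take $\tau=1$, $b=(2-\epsilon)e_1+(1+\epsilon)e_2$, and $c=e_2$. Let $x^*=(1-\epsilon)e_1+\epsilon e_2$. The first two entries of $-\nabla f(x^*)$ equal $1$, and the others have modulus at most $\frac12$.

For $x\in Q$, let $x'$ consist of all entries except the first two. Then
$$\langle\nabla f(x^*),x-x^*\rangle\ge1-x[1]-x[2]-\tfrac12\|x'\|_1\ge\tfrac12\|x'\|_1\ge\tfrac12\|x'\|^2.$$
Hence
$$\|x-x^*\|^2\le2\|A(x-x^*)\|^2+5\|x'\|^2\le10\big(f(x)-f(x^*)\big).$$
So $x^*$ is the unique solution, it is non-degenerate, and the problem is in $\mathcal P_{10}$.

At a point $(1-s)e_1+se_2$ with $0\le s\le1$, the first two entries of $-\nabla f$ are $1\pm(s-\epsilon)$, and the others have modulus at most $\frac12$. Inductively, every vector projected in (5) has first entries $1-s'+\lambda$ and $s'+\lambda$, for some $s'\in\mathbb R$ and $\lambda>0$, and its other entries have modulus at most $\lambda/2$. Its projection is $(1-s)e_1+se_2$, where $s$ is $s'$ clipped to $[0,1]$.

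In the coordinate $\xi=(s-\epsilon)/(1-\epsilon)$, the method is therefore the scalar iteration (5) on $[-\eta,1]$, where $\eta=\epsilon/(1-\epsilon)$. It has $c=1$ and $g_k/L=x_k/2$, and the error at $\xi$ is $LR^2\xi^2/4$. Direct calculation gives
$$(y_0,\dots,y_3)=\big(\tfrac12,\tfrac13,\tfrac3{16},\tfrac1{12}\big),\qquad (w_0,\dots,w_3)=\big(\tfrac34,\tfrac5{12},\tfrac{13}{96},-\tfrac1{32}\big).$$

Suppose $32N\eta\le1$. As long as $z_3=\dots=z_{k-1}=-\eta$, the recurrence $t_ky_k=\frac12(t_{k-1}y_{k-1}-a_k\eta)$ for $k\ge4$ gives
$$t_ky_k=\frac{\eta k}2\Big(\frac{\Theta}{k2^k}-1\Big),\qquad \Theta=\frac{20}{3\eta}+24. \tag{12}$$
It follows that $w_k-w_{k-1}=-a_ky_k\le\eta$. So $w_k\le-\eta$, and (12) holds, for all $3\le k\le N$.

Choose $1/\eta=\frac9{40}(j2^j-16)$, with $j\ge5$ the least integer for which $1/\eta\ge32N$. Then $1/\eta\le96N$ and $\Theta=\frac32j2^j$. No ratio $\Theta/(k2^k)$ lies in $(\frac34,\frac32)$. Thus, for $3\le k\le N$,
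$$|y_k|\ge\frac{\eta k}{8t_k}\ge\frac{\eta}{5k}\ge\frac1{480N^2}.$$
The final bound also holds for $k\le2$, and $4\cdot480^2<10^6$. ∎

The dynamic range of this solution is $1/\eta$. So the linear phase in Theorem 1 can be delayed for a number of steps proportional to the dynamic range.

### 5.2 Curved constraints and the complex LASSO

The problem in Theorem 4 depends on $N$. On a curved set, a single problem can be slow forever.

**Theorem 5.** *Let $2\le p<3$, and let $\beta$ be sufficiently large in terms of $p$.*

1. *Let $Q$ be the unit $\ell_p$ ball in $\mathbb R^2$, $f(x)=\frac12\|x-\beta e_1\|^2$, $L=2$, and $c=e_2$. Then $f(y_k)-f^*\asymp k^{-2(p+1)/(p-1)}$.*
2. *For the LASSO over $\mathbb C^{2m}$ with matrix $A$, $b=\beta e_1$, $\tau=1$, and $c=\mathrm ie_1$, we have $f(y_k)-f^*\asymp k^{-6}$.*

*Proof.* (1) Let $\lambda\ge2$ and $0\le\omega\le1$. The projection $(\zeta_1,\zeta_2)$ of $(\lambda,\omega)$ is a nonnegative point of the unit sphere, with $\zeta_2\le\omega$ and
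$$(\lambda-\zeta_1)\zeta_2^{p-1}=(\omega-\zeta_2)\zeta_1^{p-1}. \tag{13}$$
In particular, $\zeta_2\le(\lambda-1)^{-1/(p-1)}$.

Write $w_k=(\lambda_k,\omega_k)$ and $\xi_k=a_kx_k[2]$. Then
$$\tfrac12(\beta-1)t_k\le\lambda_k\le\tfrac12(\beta+1)t_k,\qquad \omega_k=1-\tfrac12\sum_{i\le k}\xi_i.$$
Since $p<3$, a large $\beta$ ensures $\sum_k(\lambda_k-1)^{-1/(p-1)}\le\frac14$. While the second coordinates remain nonnegative, $0\le y_k[2]\le x_k[2]/2$, and so
$$\tfrac23z_k[2]\le\xi_{k+1}\le z_k[2]+\tfrac12\xi_k. \tag{14}$$
If $\omega_0,\dots,\omega_k\in[\frac14,1]$, summing (14) gives $\frac12\sum_{i\le k+1}\xi_i\le\xi_0+\frac14=\frac34$. By induction, $\omega_k\in[\frac14,1]$ for every $k$.

Now (13) gives $z_k[2]\asymp k^{-2/(p-1)}$, and (14) gives $x_k[2]\asymp k^{-(p+1)/(p-1)}$. Apply (13) to $y_k=\Pi((x_k+\beta e_1)/2)$. Here $\lambda$ is bounded, $\zeta_1\to1$, and $\zeta_2^{p-1}\le\zeta_2$, so $y_k[2]\asymp x_k[2]$. Finally, $0\le1-y_k[1]\le y_k[2]^2$, whence $f(y_k)-f^*\asymp y_k[2]^2$.

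(2) Take $\beta\ge12$. While the iterates lie in $\mathbb Ce_1$, each vector to be projected has the form $\zeta e_1+\omega A^\top e_1$, with $|\zeta|\le1$ and $|\omega|\ge(\beta-1)/4$. Its first entry exceeds every other entry in modulus by at least $\frac34|\omega|-1\ge1$. Its projection is therefore supported on the first entry. Thus the method runs on the unit disc, and part 1 applies with $p=2$. ∎

The exponent in part 1 tends to $4$ as $p\to3$. So the exponent in Theorem 2 cannot be raised even if the constant may depend on the problem. To make $L=2$ the least Lipschitz constant in part 1, append a free coordinate that starts at $0$ and add its square to $f$.

### 5.3 A slow last iterate

In the next construction, $z_k$ visits points $v_0,v_1,\dots,v_J$ whose distances from the solution roughly double. Each visit lasts slightly less than a quarter as long as the previous one.

**Theorem 6.** *Let $\kappa\ge2\cdot10^8$. For every sufficiently large $N$, there are a polytope $Q$ of dimension $O(\log N)$, a quadratic $f$ with $\kappa^{-1}I\preceq\nabla^2f\preceq I$, and a prox-center $c\in Q$ such that, with $L=1$,*
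$$f(y_N)-f^*\ge C_\kappa^{-1}R^2N^{-3-10^4/\sqrt\kappa}.$$

*Proof.* We prescribe a trajectory and then show that the method follows it.

*Step 1: the prescribed trajectory.* Put $\varepsilon=\sqrt{2/\kappa}\le10^{-4}$ and $\vartheta=5000\varepsilon$. Define
$$T_J=\lceil4\varepsilon^{-3}\rceil,\qquad T_j=\lceil4(1+\vartheta)T_{j+1}\rceil\ \ (1\le j<J),\qquad T_0=N-\sum_{j\ge1}T_j,$$
with $J$ as large as possible subject to $T_0\ge4(1+\vartheta)T_1$. Maximality gives $N\le C_\kappa(4+4\vartheta)^J$. Hence
$$4^J\ge N^{1-\vartheta}/C_\kappa,\qquad \sum_{l>j}4^lT_l\le4^jT_j/\vartheta,\qquad \sum_l4^lT_l\le C_\kappa N. \tag{15}$$
Let $k_j=\sum_{l<j}T_l$. *Phase $j$* consists of the steps $k_j\le k<k_{j+1}$. Its last $\lceil T_j/2\rceil$ steps are called *late*.

Name the coordinate vectors of $\mathbb R^{2J+2}$ as $p_0,q_0,\dots,p_J,q_J$. Terms referring to $p_{J+1}$ or $q_{J+1}$ are zero. Let $H$ act on each pair $(p_i,q_i)$ by
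$$\begin{pmatrix}4\varepsilon^2&\varepsilon\\ \varepsilon&1/2\end{pmatrix},$$
so that $\varepsilon^2I\preceq H\preceq\frac34I$. Let
$$v_j=2^j(p_j+240\varepsilon q_j+q_{j+1}),\qquad\text{so that}\quad\|v_j\|^2\le3\cdot4^j.$$
Set $u_0=0$. For $k$ in phase $j$, define
$$u_{k+1}=\frac{k+2}{k+3}\Big(v_j+\big((I-H)u_k\big)_+\Big),\qquad w_{k+1}=w_k-Hu_{k+1}. \tag{16}$$
The vector $w_N$, which determines all the $w_k$, is chosen in Step 3.

*Step 2: scores and losses.* Let $P_i(k)=4\varepsilon^22^{-i}u_k[p_i]$. Induction in (16) gives $0\le u_k[q_i]\le2^i$ and $0\le P_i(k)\le1$. Let $\chi_i(k)$ be the indicator of phase $i$. For $k\ge\varepsilon^{-3}/2$, it follows that
$$P_i(k+1)\ge(1-4\varepsilon^2)P_i(k)+4\varepsilon^2\big(\chi_i(k)-2\varepsilon\big). \tag{17}$$
By any late step $k$ of phase $j$, this inequality has applied at least $\varepsilon^{-3}$ times within the phase, so $P_j(k+1)\ge\frac12$. For $j\ge1$, adding (17) for $i=j-1$ and $i=j$ then shows that $P_{j-1}+P_j\ge\frac12$ at all times from $k_j$ to $k_{j+1}$.

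Define the *score* $S_i(k)=\langle w_k,v_i\rangle$ and the *loss* $\lambda_i(k)=S_i(k)-S_i(k+1)$. Expanding $\langle Hu_{k+1},v_i\rangle$ gives
$$\lambda_i(k)=4^i\Big(61P_i(k+1)+\frac{P_{i+1}(k+1)}{2\varepsilon}+e_{ik}\Big),\qquad0\le e_{ik}\le2.$$
In particular, $0\le\lambda_i(k)\le4^i/\varepsilon$. For $k$ in phase $j$, we have $u_{k+1}[p_i]=0$ when $i>j$, and $u_{k+1}[q_i]=0$ when $i>j+1$. Hence, in phase $j$:

- (a) $\lambda_j\le63\cdot4^j$, $\lambda_{j+1}\le8\cdot4^j$, and $\lambda_i=0$ for $i\ge j+2$.
- (b) $\lambda_j\ge30\cdot4^j$ at late steps.
- (c) If $j\ge1$, then $\lambda_{j-1}-\lambda_j\ge0$. At late steps, $\lambda_{j-1}-\lambda_j\ge4^j/(32\varepsilon)$.

For (c), note that
$$\lambda_{j-1}-\lambda_j\ge4^j\Big(15P_{j-1}+\big(\tfrac1{8\varepsilon}-61\big)P_j-2\Big)\ge\frac{4^jP_j}{16\varepsilon}.$$

*Step 3: the prescribed point has the highest score.* Set $w_N[q_i]=2^i$. The entry $w_N[p_i]$ affects only the score $S_i$. We can therefore choose these entries so that
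$$S_j(k_{j+1}-1)-S_{j+1}(k_{j+1}-1)=3\cdot4^j\ \ (j<J),\qquad \min_iS_i(N)=4^{J+1}. \tag{18}$$
The second condition gives $w_N[p_i]\ge2^i$. Thus $w_k\ge w_N\ge v_j$ for all $k\le N$ and all $j$.

We claim that
$$S_j(k)-S_i(k)\ge3\cdot4^j\quad\text{for $k$ in phase $j$ and } i\ne j. \tag{19}$$

*Case $i=j+1$.* By (18), the difference equals $3\cdot4^j+\sum_{l=k}^{k_{j+1}-2}(\lambda_j(l)-\lambda_{j+1}(l))$. The summands are at least $22\cdot4^j$ at late steps and at least $-8\cdot4^j$ otherwise. So the sum is nonnegative.

*Case $i\ge j+2$.* By (a) and the previous case, $S_i(k)=S_i(k_{i-1})\le S_{i-1}(k_{i-1})\le S_{i-1}(k)$. Induct on $i$.

*Case $i=j-1$.* By (18), (a), and (b), the difference at time $k_j$ is at least $19\cdot4^{j-1}$. By (c), it does not decrease during phase $j$.

*Case $i\le j-2$.* Let $\Sigma=\sum_{l\ge i+2}4^lT_l$, which is at least $4^j$. By the previous case, (c), and (15),
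$$S_{i+1}(k_{i+2})-S_i(k_{i+2})\ge\frac{4^{i+1}T_{i+1}}{64\varepsilon}\ge78\Sigma.$$
The score of the current phase falls by at most $63\cdot4^l$ per step of phase $l$. At each change of phase, it is replaced by a larger score. Hence $S_j(k)\ge S_{i+1}(k_{i+2})-63\Sigma\ge S_i(k)+15\Sigma$. This proves (19).

Let $i$ attain the minimum in (18). The same accounting, with (15), gives
$$S_0(0)\le S_i(k_i)+63\sum_l4^lT_l\le4^{J+1}+(63+\varepsilon^{-1})\sum_l4^lT_l\le C_\kappa N.$$
By (19), every $S_l(0)$ obeys this bound. Since $w_0\ge0$, its entries at $p_l$ and $q_l$ are at most $C_\kappa N2^{-l}$. Thus $\|w_0\|\le C_\kappa N$.

*Step 4: the optimization problem.* Let
$$Q_0=\{x:0\le x\le v\text{ for some }v\in\operatorname{conv}(v_0,\dots,v_J)\}.$$
For $k$ in phase $j$, the vector $w_k-v_j$ is nonnegative, and (19) gives $\langle w_k-v_j,v_j-v_i\rangle\ge0$ for all $i$. So $w_k$ projects onto $Q_0$ at $v_j$. For $x\in Q_0$, we have $0\le((I-H)x)_+\le x$. So $(I-H)x$ projects onto $Q_0$ at its positive part.

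We add one coordinate $\xi$ to make the prox-center feasible. Put $\xi_0=4\|w_0\|/\varepsilon^2$ and $\ell=2(I-H)w_0/\xi_0$, and define
$$c=(2w_0,\xi_0),\qquad Q=\operatorname{conv}\big((Q_0\times\{0\})\cup\{c\}\big),$$
$$f(x,\xi)=\tfrac12\langle x,Hx\rangle+\xi\langle\ell,x\rangle+\tfrac14\xi^2+\Lambda\xi,\qquad\Lambda>0.$$
Since $\|\ell\|\le\varepsilon^2/2$, the Hessian lies between $\kappa^{-1}I$ and $I$. The solution is $0$, and $R\le C_\kappa N$.

For fixed $w$ and sufficiently negative $\xi$, the projection of $(w,\xi)$ onto $Q$ is $(\Pi_{Q_0}w,0)$. Indeed, the only additional variational inequality is the one at $c$, and $\xi_0>0$. Along the prescribed trajectory, the $x$-parts of the finitely many projected vectors do not depend on $\Lambda$, while their last coordinates tend to $-\infty$ as $\Lambda\to\infty$. Choose $\Lambda$ large enough for all of them.

Since $\nabla_xf(c)=2w_0$, the first step gives $y_0=0$, and the $x$-part of $c-a_0g_0$ is $w_0$. By induction, the method follows (16), with $a_kx_k=(u_k,0)$ for $1\le k\le N$.

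Finally, $P_J(N)\ge\frac12$ gives
$$a_Ny_N[p_J]\ge(1-4\varepsilon^2)\frac{2^J}{8\varepsilon^2}-\varepsilon2^J\ge2^J.$$
Hence, by (15),
$$f(y_N)-f^*\ge\frac{4^J}{2\kappa N^2}\ge C_\kappa^{-1}R^2N^{-3-\vartheta},$$
and $\vartheta\le10^4/\sqrt\kappa$. ∎

## 6 Related methods and tools

### 6.1 Restarted methods [6, 9, 16, 19]

Under (3), restarting at intervals of order $\sqrt\kappa$ reaches error $\epsilon LR^2$ in $O(\sqrt\kappa\log(1/\epsilon))$ steps. By Theorems 2 and 4, a fixed prox-center needs $\epsilon^{-1/4+o(1)}$ steps in the worst case over $\mathcal P_\kappa$ for $\kappa\ge10$, even if the best iterate is kept. Theorem 1 removes both the updates and the hypotheses from the qualitative linear convergence statement of [9]. It does not give the accelerated rate obtained there.

### 6.2 FISTA without restarts [1, 13, 14, 21]

FISTA [2] has no prox-center. Its local linear convergence was proved for the LASSO by Tao, Boley, and Zhang [21], and more generally by Liang, Fadili, and Peyré [14], under non-degeneracy assumptions. Li, Shi, and Yuan [13] and Bao, Chen, and Li [1] proved linear convergence for strongly convex objectives by bounding an energy by a multiple of its own decrease. Theorem 1 uses the same strategy. Theorem 5 shows that it cannot succeed for (5) on general sets. Lemma 2 is an analogue, for (5), of the unconstrained gradient-norm estimate of Shi, Du, Jordan, and Su [20].

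### 6.3 Dual averaging [5, 7, 12, 15]

The sequence $z_k$ is a dual averaging sequence. The function $h$ is the Fenchel coupling of [15]; see also [7] and, for energy proofs of acceleration, [4]. For stochastic dual averaging, Lee and Wright [12] proved identification of the active manifold. Duchi and Ruan [5] showed that nonlinear constraints can destroy asymptotic statistical optimality, which is the closest precedent we know for the effect of curvature in Theorem 5. The absorption argument in Theorem 3 is in the spirit of Gehring's self-improving inequalities [8].

## 7 Conclusions

Prox-center updates are not needed for eventual linear convergence on a real LASSO problem. Without them, however, there is no linear rate that depends only on the condition number, and linear convergence can fail altogether on the complex LASSO. The worst-case exponent is $4$ for the best iterate and $3+\Theta(\kappa^{-1/2})$ for the last.

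We have not determined whether the factor $\Gamma_N$ can be replaced by a constant, nor the sharp coefficient of $\kappa^{-1/2}$. The problems in Theorem 6 depend on $N$ and have dimension of order $\log N$, so the last iterate may behave better in fixed dimension.
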